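# Edge Preselection Can Trap Local Causal Search Unless Almost Every Edge Is Kept

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over thousands of genes is often made affordable by preselection: a first stage discards most gene pairs, and a second stage searches for a directed acyclic graph (DAG) among the rest. Keeping the true edges preserves the optimum, but it may remove every uphill path to it. We ask how many pairs must be kept for such paths to survive. In the worst case, the answer is almost all of them. For every $\delta>0$, we construct a faithful Gaussian network on $d$ genes, with degree bounded independently of $d$, on which *every* preselection that discards more than a $\delta$ fraction of the pairs creates a trap. The trap withstands moves that add and delete arbitrarily many edges and reorient all edges at a linear number of genes. For masks of linear size, such as the Markov boundary mask of SDCI, the score barrier can be $\Omega(d)$, against $O(1)$ without the mask. This gap persists under weight perturbations of constant size, when every gene is knocked out in turn, and in the differentiable formulation with a strong spectral acyclicity penalty.

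## 1. Introduction

Score-based inference of gene regulatory networks requires a search over a very large space of DAGs. Two-stage methods shrink this space beforehand (Tsamardinos et al., 2006). In particular, SDCI (Anonymous, 2023) and the closely related SDCD (Nazaret et al., 2024) restrict the candidate parents of each gene to its Markov boundary. If each gene has at most $k$ parents, the resulting *mask* has $O(dk^2)$ edges and contains the true graph. Exact optimization inside the mask therefore loses nothing.

In practice, however, the second stage is a local search. Without a mask, the population score of a faithful observational distribution has no traps: an uphill path leads from every DAG to the truth (Chickering, 2002). Nandy et al. (2018) showed by a small example that greedy equivalence search becomes inconsistent when restricted to the Markov boundaries or to the true skeleton. They restored consistency by enlarging the mask during the search. Chickering (2020) addressed the statistical cost of dense intermediate graphs. Zhou and Chang (2023) obtained uphill paths through sparse graphs, assuming that the distribution factorizes sparsely in every variable order. Other work studies local optima without faithfulness (Nielsen et al., 2003) and the posterior error caused by a mask (Greenberg et al., 2026).

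These results leave open whether a more generous mask, or a larger move, removes the problem. We ask: **does every sparse network admit some sparse mask inside which local search cannot be trapped?**

We show that it does not. There is a bounded-degree network on which every mask that keeps less than 99% of the pairs has a trap, even if the mask is chosen with knowledge of the truth. Compared with the example of Nandy et al., this replaces two particular masks by all masks that are not nearly complete, and single-edge moves by moves involving $\Omega(d)$ genes. Adaptive masks cannot stay sparse either, because every uphill escape visits a DAG with $\Omega(d^2)$ edges.

We also show that small separators make sparse masks safe. Finally, we measure the barrier for the mask, the knockout design and the acyclicity penalty used by SDCI.

## 2. Background

**The data.** The expression vector $X\in\mathbb R^d$ has a centered linear Gaussian distribution $p$ with causal DAG $G^*$. We write $G^\circ$ for $G^*$ with all edges reversed. We consider two designs. The *observational design* is $\mathcal I=\{\emptyset\}$. The *knockout design* is $\mathcal I=\{\emptyset,\{1\},\dots,\{d\}\}$, where a knockout sets its target to a fixed constant.

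**The score.** The population score of a DAG $H$ with $|H|$ edges is

$$S(H)=\sum_v\sup_f\frac1{|\mathcal I|}\sum_{I\in\mathcal I:\,v\notin I}\mathbb E_I\log f(X_v\mid X_{\mathrm{pa}^H_v})-\lambda|H|.\tag{1}$$

Here $f$ ranges over any class of conditional densities that contains the linear Gaussian ones. This is the SDCI objective averaged over regimes, without the graph-independent terms of the knocked-out genes.

In the observational design, $S(H)=-h(X)-L_p(H)-\lambda|H|$, where $h$ is differential entropy and the *loss* is

$$L_p(H)=\sum_v \mathrm{MI}\big(X_v;X_{\mathrm{pre}_v\setminus \mathrm{pa}^H_v}\mid X_{\mathrm{pa}^H_v}\big).\tag{2}$$

Here MI is mutual information, and $\mathrm{pre}_v$ is the set of predecessors of $v$ in any fixed topological order of $H$. The loss vanishes exactly when $p$ factorizes according to $H$.

**Background on causal discovery.** We use two known facts.

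1. For a fixed DAG and positive noise variances, almost all edge weights give a faithful distribution (Spirtes et al., 2000; Uhler et al., 2013).
2. If every conditional independence implied by $H$ is implied by $G$, then a sequence of edge additions and covered edge reversals transforms $G$ into $H$ through DAGs (Chickering, 2002, Theorem 4).

An edge $u\to v$ is covered if $\mathrm{pa}_v=\mathrm{pa}_u\cup\{u\}$. Reversing it preserves the Markov equivalence class and the observational score.

**Masks and moves.** A *mask* is a set of unordered gene pairs. A DAG lies in the mask if its skeleton does.

Replacing a DAG $H$ by a DAG $H'$ is an *$r$-move* if some set of at most $r$ genes touches every edge that appears in both with opposite directions. Additions and deletions are unrestricted. Each step of greedy equivalence search is thus a sequence of 1-moves. Relocating one gene in a topological order and refitting all parent sets, as in Andrews et al. (2023), is a 1-move. Replacing any $r$ parent sets is an $r$-move.

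A sequence of moves is *uphill* if $S$ never decreases. A mask is *$r$-safe* if, in the observational design and for all sufficiently small $\lambda>0$, every DAG in it has an uphill path of $r$-moves, inside the mask, to the Markov equivalence class of $G^*$.

## 3. Reversible Layered Networks

**Intuition.** If $X$ and the noise are isotropic Gaussians and $T$ is orthogonal, the model $Y=TX+\text{noise}$ has the same form in both directions. This is the degenerate case of the trace method of Janzing et al. (2010). When $T$ is also sparse, both directions give sparse DAGs.

Orders that interleave $X$ and $Y$ behave differently. They break the cancellations due to orthogonality, and dependence spreads along walks (Malioutov et al., 2006). On an expander it reaches almost every gene, much like fill-in during Gaussian elimination (Lipton et al., 1979). A local search that passes from one sparse DAG to the other must visit such an order. A small perturbation then makes one of the two DAGs the faithful truth.

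**The wiring.** Fix an integer $m\ge2$ and $\alpha\le 1/32$ with $1/\alpha$ an integer. Put $\Delta=16/\alpha^2$. Let $n$ be a large multiple of $1/\alpha$, and let $W$ be a set of $N=\Delta n$ *wires*.

**Lemma 1.** *For large $n$, there are partitions $\mathcal P_1,\mathcal Q_1,\dots,\mathcal P_m,\mathcal Q_m$ of $W$, each into $n$ blocks of size $\Delta$, such that the union of any $\alpha n$ blocks of one partition shares more than $2n$ wires with the union of any $\alpha n$ blocks of another.*

We call the blocks of $\mathcal P_i$ *inner* and those of $\mathcal Q_i$ *outer*. Each block carries a *gate*, which is a matrix in $SO(\Delta)$. Let $P_i$ and $Q_i$ be the resulting block-diagonal matrices, and put $T_i=Q_iP_i$.

**The model.** There are $d=mN$ genes, in layers $V_i=\{i\}\times W$. For $v=(i,a)$, let $t_v$ be row $a$ of $T_i$. Let $c$ be a symmetric $m\times m$ matrix with zero diagonal and entries in $(-1/m,1/m)$, and let $0<\varepsilon\le1/4$.

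Draw $(Z^{(1)}_w,\dots,Z^{(m)}_w)\sim\mathcal N(0,\mathrm{Id}+\varepsilon c)$ independently for each wire $w$, and set $X^{(i)}=T_iZ^{(i)}$. The resulting distribution $p_0$ has covariance

$$\Sigma_0=\mathrm{Id}+\varepsilon J,\qquad J_{uv}=c_{ij}\langle t_u,t_v\rangle\quad(u\in V_i,\ v\in V_j).$$

In operator norm, $\|J\|=\|c\|\le1$. We abbreviate $L_{p_0}$ to $L_0$.

Let $K$ be the graph of cross-layer pairs $\{u,v\}$ for which $\langle t_u,t_v\rangle$ is not identically zero as a function of the gates. Its maximum degree is at most $m\Delta^4$. We obtain $G^*$ by orienting $K$ from lower to higher layers.

**Reversibility.** Take any order of the layers. Regressing $Z^{(j)}$ on the earlier layers and multiplying by $T_j$ gives

$$X^{(j)}=\sum_{i\text{ before }j}b_{ji}T_jT_i^\top X^{(i)}+\xi^{(j)},\tag{3}$$

where the $b_{ji}$ are scalars and $\xi^{(j)}$ is independent isotropic Gaussian noise. Hence $p_0$ is a linear Gaussian model on both $G^*$ and $G^\circ$, and $L_0(G^*)=L_0(G^\circ)=0$.

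## 4. Theoretical guarantees

Our main theorem starts the search at $G^\circ$, which already has the correct skeleton. The proofs are in the appendix.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $k$ and $\gamma>0$ such that, for infinitely many $d$, some DAG $G^*$ of maximum degree at most $k$ has a faithful linear Gaussian distribution with the following property. In the observational design, for all sufficiently small $\lambda\ge0$, every uphill path of $\gamma d$-moves from $G^\circ$ to the equivalence class of $G^*$*

1. *uses at least $(1-\delta)\binom d2$ different pairs as edges, and*
2. *visits a DAG with at least $\gamma d^2$ edges.*

*In particular, no mask with fewer than $(1-\delta)\binom d2$ pairs is $\gamma d$-safe.*

The proof gives $k=O(\delta^{-9})$ and $\gamma=\Omega(\delta^3)$. The move size has the largest possible order, since a $d$-move can jump directly to $G^*$.

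The next theorem shows that some form of expansion is needed for this phenomenon.

**Theorem 2.** *Let $p$ be faithful to $G^*$. Suppose that, after removing a set $R$ of $r\ge1$ genes, the Markov boundary graph splits into parts of size at most $s$ with no edges between them. Then the mask of all pairs that meet $R$ or lie in one part is $r$-safe. It has at most $(r+s)d$ pairs.*

Taking a single part recovers the fact that the complete mask is 1-safe. If the Markov boundary graph has bounded treewidth, we can take $r,s=O(\sqrt d)$, so $O(d^{3/2})$ pairs suffice.

## 5. Results for SDCI

The Markov boundary mask has at most $dk(k+1)/2$ pairs (Anonymous, 2023, Theorem 2). For any mask of linear size, the trap can be made deep and robust.

**Theorem 3.** *There is an absolute constant $k$ such that for every integer $D\ge k$ there is $\eta>0$ with the following property. For infinitely many $d$ there are a DAG $G^*$ of maximum degree at most $k$, noise variances, and reference edge weights of modulus at least $2\eta$. Whenever each true weight is within $\eta$ of its reference value, the following hold in both designs.*

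1. *If $0\le\lambda\le\eta$, every path of $(d/3)$-moves from $G^\circ$ to $G^*$ through DAGs with at most $Dd$ edges visits some $H$ with $S(H)\le S(G^\circ)-\eta d$.*
2. *If $0\le\lambda\le d^{-2}$, some unrestricted path of 1-moves from $G^\circ$ to $G^*$ satisfies $S\ge S(G^\circ)-O(1)$ throughout.*

Almost all of these weights give faithful distributions.

**The differentiable objective.** The second stage of SDCI moves continuously and may use cyclic graphs. For a weight matrix $B$ with zero diagonal and rows $B_v$, consider the observational linear Gaussian objective

$$F_\tau(B)=-\frac12\sum_v\log\big(2\pi e\,\mathbb E(X_v-B_vX)^2\big)-\tau\rho(|B|),$$

where $\rho$ is the spectral radius and $|B|$ is taken entrywise. Let $B^*$ and $B^\circ$ be the least-squares weights of $G^*$ and $G^\circ$.

**Theorem 4.** *The constant $\eta$ in Theorem 3 can be chosen so that the following also hold for every $\tau\ge d/\eta$.*

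1. *On every continuous path from $B^\circ$ to $B^*$ supported on a mask with at most $Dd$ pairs, $F_\tau$ falls to $F_\tau(B^\circ)-\eta d$ or below.*
2. *Without a mask, there is a continuous path from $B^\circ$ to $B^*$ on which $F_\tau>F_\tau(B^\circ)-1$.*

## 6. Discussion

A sparse mask can preserve the optimum, but preserving uphill access to it can require almost the complete graph. Pruning can turn a barrier of constant height into one of linear height, even with a knockout for every gene.

These are worst-case statements about population scores and a particular starting graph. They do not show that SDCI enters the trap from its usual initialization, and they do not constrain methods based on independence tests. The degrees in the construction are large constants. The distributions are perturbations of an unfaithful one; the permitted perturbation depends on $d$ in Theorem 1, but not in Theorems 3 and 4. We leave open whether Erdős–Rényi networks with random mechanisms have comparable traps.

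## A. Proofs of theorems

### A.1. Expansion

*Proof of Lemma 1.* Choose the partitions independently and uniformly, with labeled blocks. For two fixed collections of $\alpha n$ block labels, the number of shared wires is hypergeometric with mean $\alpha^2N=16n$. The Chernoff bound applies to sampling without replacement (Hoeffding, 1963), so this number is at most $8n$ with probability at most $e^{-2n}$. The total failure probability is at most $(2m)^24^ne^{-2n}$, which tends to zero. □

**Lemma 2.** *If $i\ne j$ and $A\subseteq V_i$, $A'\subseteq V_j$ each have at least $a$ genes, then $K$ has a matching between them with more than $a-\alpha N$ edges.*

*Proof.* Any $\alpha N$ genes of a layer are indexed by wires from at least $\alpha n$ inner blocks. By Lemma 1, any $\alpha N$ genes of $V_i$ and $\alpha N$ genes of $V_j$ therefore include a cross-layer pair $u,v$ whose inner blocks share a wire $w$. Identity outer gates and suitable inner gates make both $t_u$ and $t_v$ equal to the coordinate vector $e_w$, so $\{u,v\}\in K$. A maximal matching thus leaves fewer than $\alpha N$ genes unmatched on one side. □

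### A.2. Interleaved orders

Fix an order of all genes. Let $J_{[v]}$ be the principal submatrix of $J$ on $\mathrm{pre}_v\cup\{v\}$. A gene $u\in\mathrm{pre}_v$ is *$\ell$-linked* to $v$ if $(J_{[v]}^{\,\ell})_{uv}$ is not identically zero as a function of the gates and $c$. The earlier endpoint of an edge of $K$ is 1-linked to the later one.

The *head* of a layer consists of its first $2\alpha N$ genes, and its *tail* of its last $2\alpha N$. The *window* of layers $i,j$ consists of the genes of $V_i\cup V_j$ that come after both heads and before both tails.

**Lemma 3.** *For every order and $i\ne j$, there is a set $\Gamma\subseteq V_i\cup V_j$, omitting fewer than $3\alpha N$ genes of each of the two layers, such that every $v\in\Gamma$ in the window satisfies the following.*

1. *Every earlier $u\in\Gamma$ in the other layer is $\ell$-linked to $v$ for some $\ell\le2n$.*
2. *If $n$ is large in terms of $\Delta$ and an integer $M$, at least $M$ genes are $\ell$-linked to $v$ with $\ell\le2M$.*

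*Proof.* To show that a function is not identically zero, we may choose its arguments freely. We choose the outer gates first and the inner gates afterwards.

*Routing.* Take the outer gates to be signed permutations. This routes the genes of each outer block bijectively to its wires. By choosing an inner gate, we can then make the vectors $t_g$ of the genes routed into that block any orthonormal basis of its coordinate space, up to one sign. Signs will play no role.

Build the routing of each layer greedily. Suppose that at least $\alpha n$ inner blocks have not yet received a head gene. At most $n$ head genes have been used, so at least $2\alpha N-n\ge\alpha N$ remain. These occupy at least $\alpha n$ outer blocks. By Lemma 1, those outer blocks share more than $2n$ wires with the unserved inner blocks. Route an unused head gene to a free shared wire in its outer block.

Repeat until fewer than $\alpha n$ inner blocks are unserved, and then do the same for the tail. At most $2n$ wires are used in total, so a free wire always exists. Complete the routing arbitrarily. Call an inner block *mixed* if it receives both a head gene and a tail gene. More than $(1-2\alpha)n$ inner blocks of each layer are mixed.

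*A giant component.* Join a mixed block of layer $i$ to a mixed block of layer $j$ when they share a wire. By Lemma 1, any $\alpha n$ blocks on one side have an edge to any $\alpha n$ blocks on the other.

Some component has at least $\alpha n$ blocks of layer $i$. Otherwise, the components could be split into two groups, each with at least $\alpha n$ such blocks. One group would also have at least $\alpha n$ blocks of layer $j$, forcing an edge between the groups.

This component misses fewer than $\alpha n$ mixed blocks of layer $j$, and consequently fewer than $\alpha n$ of layer $i$. Let $\Gamma$ be the set of genes routed into it. It has the required size.

*A chain of rotations.* Let $u,v$ be as in part 1. Take a shortest path $C_0,\dots,C_\ell$ from the block receiving $v$ to the block receiving $u$, so that $\ell\le 2n$. Choose wires $w_s\in C_{s-1}\cap C_s$. Each wire lies in exactly one inner block of each layer, so these wires are distinct.

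Put $g_0=v$ and $g_\ell=u$, and set $t_v=e_{w_1}$ and $t_u=e_{w_\ell}$. For $0<s<\ell$, take a head gene $g_s$ and a tail gene $g'_s$ routed into $C_s$, and set

$$t_{g_s}=\frac{e_{w_s}+e_{w_{s+1}}}{\sqrt2},\qquad t_{g'_s}=\frac{e_{w_s}-e_{w_{s+1}}}{\sqrt2}.$$

Give all other genes of the two layers the remaining coordinate vectors of their blocks. Take $c_{ij}=c_{ji}\neq0$, and set the other entries of $c$ to zero.

Since $v$ is in the window, $g_1,\dots,g_\ell$ precede it and all the $g'_s$ follow it. In the graph of nonzero entries of $J_{[v]}$, the component of $v$ is therefore exactly the path $g_0,\dots,g_\ell$. Hence $(J_{[v]}^{\,\ell})_{uv}$ is the product of the nonzero weights along this path. This proves part 1.

For part 2, the giant component has more than $n$ blocks and maximum degree at most $\Delta$. For large $n$, it has a block at each distance $1,3,\dots,2M-1$ from $C_0$. Apply the same construction to a head gene routed into each of these blocks. □

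### A.3. One choice of parameters for all orders

**Lemma 4.** *For every integer $\bar\ell\ge1$ there are $\varepsilon,\mu,\zeta>0$, depending only on $m,\Delta,\bar\ell$, with the following property. The gates and $c$ can be chosen so that $|J_{uv}|\ge\mu$ on $K$ and, in every order,*

$$\mathrm{MI}_{p_0}(X_u;X_v\mid X_{\mathrm{pre}_v\setminus\{u\}})\ge\zeta$$

*whenever $u$ is $\ell$-linked to $v$ for some $\ell\le\bar\ell$.*

*Proof.* The entry $(J_{[v]}^{\,\ell})_{uv}$ is a sum of at most $(m\Delta^4)^\ell$ monomials in the entries of the gates and $c$. Each has coefficient one and degree $5\ell$. Every gate that occurs is within distance $4\ell$ of the outer block of $v$ in the intersection graph of all blocks. This graph has maximum degree at most $2m\Delta$.

Color the blocks so that any two within distance $8\bar\ell$ receive different colors. The number of colors can be bounded in terms of $m,\Delta,\bar\ell$. Enumerate the wires of each block, and use the same gate for all blocks of one color. Within any one of the above polynomials with $\ell\le\bar\ell$, this only renames variables. All these polynomials now belong to a finite list that does not depend on $n$ or on the order.

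Their common domain is a product of copies of $SO(\Delta)$ and intervals, which is a connected real-analytic manifold. An analytic function on it is either identically zero or vanishes only on a null set. Choose a point at which every member of the list that is not identically zero is nonzero. Let $\mu\in(0,1]$ be a lower bound on these nonzero moduli, and put $\varepsilon=\mu/4$. The case $\ell=1$ gives the claim about $K$.

Now let $u$ be $\ell$-linked to $v$ with $\ell\le\bar\ell$, and put

$$\Theta=(\mathrm{Id}+\varepsilon J_{[v]})^{-1}=\sum_{s\ge0}(-\varepsilon)^sJ_{[v]}^{\,s}.$$

The first nonzero term of $\Theta_{uv}$ has some index $s\le\bar\ell$. Since $\|J_{[v]}\|\le1$,

$$|\Theta_{uv}|\ge\mu\varepsilon^s-\frac{\varepsilon^{s+1}}{1-\varepsilon}\ge\frac23\mu\varepsilon^{\bar\ell}.$$

The diagonal entries of $\Theta$ are at most $4/3$. The partial correlation $q=-\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$ therefore has modulus at least $\mu\varepsilon^{\bar\ell}/2$. The mutual information is $-\frac12\log(1-q^2)\ge q^2/2$, so $\zeta=\mu^2\varepsilon^{2\bar\ell}/8$ works. □

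Given a DAG $H$ with a topological order, call $v$ *defective* if some gene that is $\ell$-linked to it, with $\ell\le\bar\ell$, is not its parent. By Eq. (2), the chain rule and Lemma 4,

$$L_0(H)\ge\zeta\cdot\#\{\text{defective genes}\}.\tag{4}$$

Every edge of $K$ between two nondefective genes is an edge of $H$.

### A.4. Proof of Theorem 1

Take $m=\lceil2/\delta\rceil$, $\alpha=1/\lceil32/\delta\rceil$ and $\gamma=\alpha/m^2$. Apply Lemma 4 with $\bar\ell=2n$.

By Eq. (3), Fact 1 and continuity, there is a linear Gaussian $p$, faithful to $G^*$, with $|L_p(H)-L_0(H)|<\zeta/4$ for all DAGs $H$. Let $\lambda d^2\le\zeta/4$. If $S(H)\ge S(G^\circ)$, then

$$L_p(H)\le L_p(G^\circ)+\lambda d^2<\zeta/2,$$

so $L_0(H)<\zeta$. By Eq. (4), no DAG on an uphill path from $G^\circ$ has a defective gene.

By Fact 2, we may extend the path to $G^*$ itself by covered reversals. The added DAGs have skeleton $K$, so for large $d$ they affect neither conclusion. Choose a topological order for each DAG on the path, using the layer orders at the two ends.

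Fix $i<j$. Call an order *$i$-late* if at least $6\alpha N$ genes of $V_i$ come after all nontail genes of $V_j$. Define *$j$-late* symmetrically. The first order is $i$-late and the last is $j$-late.

*Some order on the path is neither.* Otherwise, an $i$-late order $\pi$ is immediately followed by a $j$-late order $\pi'$. From the $6\alpha N$ witnesses for $\pi$, remove the tail of $V_i$ in $\pi'$. From the witnesses for $\pi'$, remove the tail of $V_j$ in $\pi$. This leaves sets $A\subseteq V_i$ and $A'\subseteq V_j$ with at least $4\alpha N$ genes each. All of $A$ follows all of $A'$ in $\pi$, and precedes it in $\pi'$.

Lemma 2 gives more than $3\alpha N$ disjoint edges of $K$ between these sets. Both DAGs contain these edges, with opposite directions. Since $\gamma d\le\alpha N$, this step is not a $\gamma d$-move, a contradiction.

*Such an order forces a dense graph.* Let $H$ be a DAG on the path whose order is neither $i$-late nor $j$-late. We discard three kinds of pairs from $V_i\times V_j$.

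- The later member is at or after the first gene of the two tails. From that gene on, one layer has $2\alpha N$ genes and the other has fewer than $6\alpha N$. This accounts for fewer than $8\alpha N^2$ pairs.
- The later member is at or before the last gene of the two heads. Up to that gene, one layer has only $2\alpha N$ genes. This accounts for at most $2\alpha N^2$ pairs.
- Some member is outside the set $\Gamma$ of Lemma 3. This accounts for fewer than $6\alpha N^2$ pairs.

In each remaining pair, the later member is in the window, so the earlier member is linked to it by Lemma 3. No gene is defective, so the pair is an edge of $H$. Thus $H$ has at least $(1-16\alpha)N^2\ge\gamma d^2$ edges between $V_i$ and $V_j$, proving part 2.

Summing over $i<j$, the number of pairs used by the path is at least

$$(1-16\alpha)\binom m2N^2\ge(1-16\alpha)\Big(1-\frac1m\Big)\binom d2\ge(1-\delta)\binom d2 .$$

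This proves part 1. Finally, a safe mask must contain $K$. It then contains $G^\circ$, and so must contain such a path. □

### A.5. Proof of Theorem 2

Let $H$ lie in the mask, and take $\lambda d^2$ smaller than the least positive loss of any DAG.

Suppose that $L_p(H)>0$. Move $R$ to the front of a topological order of $H$, and orient the entire mask by the new order. This is an $r$-move to a DAG $H'$. By the Markov property of the Markov boundary graph, the parts are independent given $X_R$. Every term of Eq. (2) therefore vanishes for $H'$, and the move is uphill.

We may thus assume that $L_p(H)=0$. By faithfulness and Fact 2, deletions and covered reversals lead from $H$ to $G^*$ through DAGs of zero loss. These are uphill 1-moves inside the mask. □

### A.6. Proof of Theorem 3

Take $m=2$, $\alpha=1/100$ and $k=2\Delta^4$, so that $d=2N$. Put $M=200D$, and apply Lemma 4 with $\bar\ell=2M$. The constants $\varepsilon,\mu,\zeta$ are independent of $d$. The noise variances and reference weights are those of $p_0$ on $G^*$. These weights equal $\varepsilon J_{uv}$, so their moduli are at least $\varepsilon\mu$.

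*The barrier under $p_0$.* Let $H$ have at most $Dd$ edges and $L_0(H)<\zeta\alpha N$, and fix a topological order. Fewer than $\alpha N$ genes are defective, and at most $Dd/M=\alpha N$ genes have $M$ or more parents. By part 2 of Lemma 3, every window gene in $\Gamma$ is of one of these two kinds. The window therefore has fewer than $8\alpha N$ genes.

Let $g$ be the last gene of the two heads. Let $j$ be its layer and $i$ the other layer. The first gene of the two tails lies in $V_i$, since otherwise the window would contain $(1-4\alpha)N$ genes of $V_j$. So every gene of $V_i$ after $g$ is in the window or in the tail of $V_i$.

It follows that all but $10\alpha N$ genes of $V_i$ precede all nonhead genes of $V_j$. After removing defective genes, we obtain subsets of $V_i$ and $V_j$, each of size at least $(1-11\alpha)N$, with the first entirely before the second. Say that $H$ has *type $i$*.

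Take two DAGs of different types and intersect their subsets. Lemma 2 gives more than $(1-23\alpha)N>d/3$ disjoint edges that appear in both DAGs with opposite directions. Hence a $(d/3)$-move cannot change the type. With their layer orders, $G^\circ$ has type 2 and $G^*$ has type 1. Every path as in part 1 therefore visits some $H$ with

$$L_0(H)\ge\zeta\alpha N=\zeta d/200.\tag{5}$$

*Perturbing the weights.* Changing each weight by at most $\eta$ changes the covariance by $O(k\eta)$ in operator norm. For small $\eta$, the eigenvalues of the new covariance $\Sigma$ lie in $[0.7,1.3]$. A conditional variance is the minimum of $z^\top\Sigma z$ over an affine set, so it changes by a factor $1+O(k\eta)$. The observational score of every DAG thus changes by $O(k\eta d)$.

*Adding knockouts.* Fix a gene $v$ with parent set $A$ in $H$. Let $f_v$ be its observational conditional density, and let $a_v=\mathbb E\log f_v=O(1)$.

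Since $G^*$ has two layers, a knockout affects $X_{A\cup\{v\}}$ only if its target is in $A\cup\{v\}$ or is a true parent of one of these genes. There are at most $(k+1)(|A|+1)$ such exceptional regimes. In every other regime, any conditional density has expected log-likelihood at most $a_v$, with equality for $f_v$.

Consider an exceptional regime that does not target $v$. The variance of $X_v$ given all other genes is bounded below, because a knockout can only remove a nonnegative term from its diagonal precision entry. Any conditional density therefore has expected log-likelihood at most $O(1)$. Conversely, $f_v$ achieves at least $-O(1)$. Indeed, its coefficient vector has bounded norm, its variance lies in $[0.7,1.3]$, and the second-moment matrix under the knockout has bounded norm.

The term of $v$ in Eq. (1) is thus $a_v+O((|A|+1)/d)$. Summing over $v$, the scores of the two designs differ by $O(1)$ on DAGs with at most $Dd$ edges.

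Combining these estimates with Eq. (5) gives

$$S(H)\le S(G^\circ)-\zeta d/200+O(k\eta d)+\eta Dd+O(1).$$

Part 1 follows for sufficiently small $\eta$ and large $d$.

*Without a mask.* Complete $G^\circ$ to a complete DAG, pass to the true order by adjacent transpositions, and then delete the edges outside $G^*$. All of these are 1-moves.

For any complete DAG, and for $G^*$, the observational conditionals $f_v$ multiply to $p$. The unpenalized score is therefore at least the average over $I$ of

$$\mathbb E_I\Big[\log p(X)-\sum_{v\in I}\log f_v\Big].$$

Each $f_v$ is bounded above. In the true factorization of $\log p$, a knockout changes the expectation of only its target's term, and only by $O(1)$. These DAGs thus have score at least $-h(X)-O(1)$. The comparison of designs gives $S(G^\circ)\le-h(X)+O(1)$, which proves part 2. □

## B. Acyclicity penalty

We prove Theorem 4, keeping the notation of Appendix A.6. Every residual variance is at least $0.7$, and that of a least-squares fit is at most $1.3$. Hence $F_0(B)\le F_0(B^\circ)+d/2$ for all $B$. Note also that $F_\tau(B^\circ)=F_0(B^\circ)$.

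*Part 1.* If $\rho(|B|)>\eta$ somewhere on the path, the penalty there exceeds $d$ and the claim follows. So assume that $\rho(|B(t)|)\le\eta$ for all $t\in[0,1]$.

Let $H(t)$ be the graph of entries of modulus greater than $\eta$. It is a DAG, since a cycle of such entries would force the spectral radius above $\eta$. The weights of $B^\circ$ and $B^*$ on their edges have modulus at least $\varepsilon\mu-O(k\eta)$. For small $\eta$ we thus have $H(0)=G^\circ$ and $H(1)=G^*$.

Every $t$ has a neighborhood on which $H(t')\supseteq H(t)$. By connectedness of $[0,1]$, a finite sequence of these graphs leads from $G^\circ$ to $G^*$ with consecutive graphs nested. This is a path of 0-moves, so some $H(t)$ satisfies Eq. (5).

If $v$ has degree $D_v$ in the mask, thresholding changes row $v$ by at most $\eta\sqrt{D_v}$ in norm. It therefore changes the term of $v$ in $F_0$ by $O(\eta\sqrt{D_v})$. Moreover, $\sum_v\sqrt{D_v}\le d\sqrt{2D}$. The thresholded matrix scores no better than the least-squares fit of $H(t)$, so

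$$F_\tau(B(t))\le F_\tau(B^\circ)-\zeta d/200+O\big((k+\sqrt D)\eta d\big).$$

This proves the claim for sufficiently small $\eta$.

*Part 2.* First move linearly from $B^\circ$ to the least-squares fit of a complete DAG containing $G^\circ$. No residual variance increases. Every complete fit has $F_0=-h(X)\ge F_0(B^\circ)$.

To transpose consecutive genes $u,v$, move row $v$ linearly to its regression on their common predecessors. Then move row $u$ linearly to its regression on those predecessors and $v$. All intermediate matrices are acyclic, so the penalty is zero. Only two rows differ from a complete fit, and their residual variances stay in $[0.7,1.3]$ by convexity. The objective thus remains at least $-h(X)-\log(13/7)>F_\tau(B^\circ)-1$.

Finitely many transpositions lead to a topological order of $G^*$, whose complete fit is $B^*$. □
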